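# The optimal tradeoff between stability and fidelity in deconvolution over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maréchal, Simar and Vanhems compare deconvolution filters by plotting their error against an instability index, the Lipschitz constant of the reconstruction. We determine, up to constants, the best such curve over all methods, linear or not, for the worst-case mean squared error over an arbitrary convex class. There are two elementary obstructions: the unconstrained minimax error and a deterministic two-point bound. We prove that there is no other. For data in white noise, this holds for every bounded linear operator between separable Hilbert spaces, with the index exceeded by a factor $1+\theta$ and constants depending only on $\theta$. For an i.i.d. sample, it holds for every noise density, provided that all possible densities of the observations are bounded by $G$ times one of them, $w$. The index is then measured in $L^2(1/w)$, and both index and error are determined within factors of order $G$. Without convexity, the white noise statement fails by an unbounded factor. Our proofs establish existence and do not give efficient algorithms.

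## 1 Introduction

Every method of deconvolution gives up some accuracy in exchange for stability. This is true of the deconvolution kernels of Stefanski and Carroll [23], of Tikhonov regularization (Carrasco and Florens [3]), and of the mollification of Maréchal, Simar and Vanhems [19]. To compare such methods, the latter authors plot the reconstruction error against the norm of the reconstruction operator, which they call the *instability index*. Their simulations favor mollification. They also point out that its variational form can accommodate constraints such as positivity, which make the method nonlinear.

In this paper, we ask how low such a curve can be. Let $T$ be the convolution operator, let $K$ be the class of admissible densities, and consider all methods of index at most $M$. None of them can beat the minimax error $\rho$ over $K$. None can have an error below $\eta(M)/2$ either, where

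$$\eta(M):=\sup_{f,f'\in K}\big(\|f-f'\|-M\|Tf-Tf'\|\big). \tag{1}$$

It is not clear that both bounds can be approached together. A Lipschitz approximation of $T^{-1}$ is not automatically accurate on random data, because the norm of the noise is large or infinite. A minimax estimator, in turn, may rely on features of the data that a small perturbation destroys. We show that convexity of $K$ removes this conflict. More precisely, we prove:

1. in white noise, for every bounded $T$ and every convex $K$, that index $(1+\theta)M$ is compatible with error $C_\theta(\rho+\eta(M))$;
2. in the same setting, that one reconstruction is both minimax and as continuous as the inverse of $T$ on $K$, up to absolute constants;
3. the counterpart of the first result for an i.i.d. sample, under a domination assumption and with a weighted index, up to constant factors in both index and error;
4. that the first result is false for nonconvex classes.

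Section 2 defines the models and reviews earlier work. Section 3 treats white noise and Section 4 treats samples. Section 5 contains comparisons and the counterexample. Section 6 concludes, and an appendix recalls the classical tools that we use.

## 2 Setting

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### 2.1 Models and instability index

Let $Y=X+\varepsilon$, on the real line or on the circle $\mathbb R/\mathbb Z$. We assume that:

- (A1) $X$ and $\varepsilon$ are independent, and $\varepsilon$ has a known density $\gamma$;
- (A2) the density $f$ of $X$ lies in a known convex set $K$ of square-integrable densities.

The density of $Y$ is then $Tf:=\gamma*f$. The set $K$ may encode any combination of support, monotonicity, moment and smoothness bounds. Nothing is assumed about the zeros or the decay of $\hat\gamma$. The *error* of an estimator $\tilde f$ is

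$$\operatorname{err}(\tilde f):=\sup_{f\in K}\big(E_f\|\tilde f-f\|^2\big)^{1/2}.$$

**The white noise model.** One observes $x=Tf+\sigma\xi$, where $\xi$ is a Gaussian white noise. Here $T:F\to H$ may be any bounded linear operator between separable real Hilbert spaces, and $K$ any nonempty convex subset of $F$. We identify $H$ with $\mathbb R^d$ or $\ell^2$, so that $\xi$ is a sequence of independent standard normal variables. A *reconstruction* is a Borel map $R$ from sequences to $F$. Its instability index is

$$\iota(R):=\sup_{x}\ \sup_{e\in H\setminus\{0\}}\frac{\|R(x+e)-R(x)\|}{\|e\|}.$$

For a linear map this is the operator norm, so for a filter $\Phi$ it is the index $\|\Phi\|_\infty$ of [19]. We write $\rho(\sigma)$ for the infimum of the error over all reconstructions.

**The sampling model.** One observes $n$ independent copies of $Y$, and estimators may be randomized. We write $\rho_n$ for the infimum of the error. In this model we add one assumption:

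- (A3) there are $f_0\in K$ and $G\ge1$ such that $Tf\le Gw$ for all $f\in K$, where $w:=Tf_0$.

Since the variance of sampling noise is proportional to the density, we take as data space $H=L^2(1/w)$, with $\|g\|_w^2=\int g^2/w$. Its elements vanish where $w$ does. The instability index is

$$\iota(\tilde f):=\sup_{g\ne g'}\frac{\|E_g\tilde f-E_{g'}\tilde f\|}{\|g-g'\|_w}.$$

Here $g,g'$ range over all densities in $H$, whether or not they belong to $T(K)$, and $E_g$ refers to a sample from $g$. The index is infinite if these expectations do not exist.

**Remark 1.** On the circle, (A3) holds with $w\equiv1$ whenever $\gamma$ is bounded and $K$ contains the uniform density. The index of a filter is then $\sup_{k\neq0}|\Phi(k)|$. On the line, (A3) holds for every noise if $f\le Gf_0$ for all $f\in K$. For Cauchy or Laplace noise, it holds as soon as the members of $K$ are supported in a common bounded interval. ■

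### 2.2 The two obstructions

In both models, $\eta(M)$ is defined by (1), with $Tf-Tf'$ measured in $H$.

**Proposition 2.** In both models, a method of index at most $M$ has error at least $\max(\rho,\eta(M)/2)$, where $\rho$ is $\rho(\sigma)$ or $\rho_n$.

PROOF. Let $m(f)$ be the expected output under $f$. It lies within the error of the method from $f$, and $\|m(f)-m(f')\|\le M\|Tf-Tf'\|$. The triangle inequality gives the second bound. The first holds by definition. ■

We also need the modulus of continuity

$$\omega(\delta):=\sup\{\|h\| : h\in K-K,\ \|Th\|\le\delta\}.$$

**Lemma 3.** The ratio $\omega(\delta)/\delta$ is nonincreasing, and $\eta(\omega(\delta)/\delta)\le\omega(\delta)$ whenever $\omega(\delta)$ is finite. Moreover, $\omega(\sigma)\le4\rho(\sigma)$ in the white noise model, and $\omega(n^{-1/2})\le8\rho_n$ in the sampling model.

PROOF. The set $K-K$ is stable under multiplication by $t\in[0,1]$. This gives the monotonicity and the bound $\|h\|\le\omega(\delta)\max(1,\|Th\|/\delta)$, from which the bound on $\eta$ follows.

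In white noise, if $\|Tf-Tf'\|\le\sigma$, the two laws of the data are within $1/2$ in total variation. The two-point inequality (12) of the appendix gives $\|f-f'\|\le4\rho(\sigma)$.

In the sampling model, suppose that $\|Tf-Tf'\|_w\le n^{-1/2}$. The densities $(Tf+w)/2$ and $(Tf'+w)/2$ have $\chi^2$ divergence at most $1/(2n)$. By Pinsker's inequality, the corresponding samples are within $1/2$ in total variation. Apply (12) to $(f+f_0)/2$ and $(f'+f_0)/2$. ■

In particular, the minimax error vanishes only if $K$ is a single point.

### 2.3 Overview of earlier work

**Linear methods.** The best approximation of an unbounded operator by linear operators of given norm is Stechkin's problem, in which bounds of the type (1) are classical (see Arestov [1]). Convergence rates for mollification were obtained by Hohage et al. [14], and stability guides the parameter choice in Karamehmedović et al. [16]. For a single linear functional over a convex class, Donoho [10] showed that affine estimators are nearly minimax. For the whole signal, Juditsky and Nemirovski [15] proved that linear estimators are optimal within logarithmic factors on the convex sets called spectratopes. On general convex sets, linear estimators can miss the minimax rate by a power of the noise level (Donoho [11]).

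**Nonlinear methods.** Gottschling et al. [13] and Evangelista et al. [12] prove that accuracy forces instability, by comparing pairs of signals. Continuity estimates for particular variational methods are given by del Aguila Pla et al. [8]. Cohen et al. [6] use Kirszbraun's theorem to build stable decoders in deterministic approximation, and we borrow this idea. Chakraborty et al. [4] find optimal tradeoffs in several specific statistical problems, for stability under the change of one observation.

We know of no earlier upper bound that matches Proposition 2 for a general convex class and random data.

## 3 The optimal tradeoff in white noise

### 3.1 Matching the lower bound

**Theorem 4.** Let $T$ be bounded and $K$ convex. For every $\sigma>0$, $M\ge0$ and $\theta\in(0,1]$, there is a reconstruction $R$, with values in the closure of $K$, such that

$$\iota(R)\le(1+\theta)M\qquad\text{and}\qquad \operatorname{err}(R)\le C\big(\theta^{-3/2}\rho(\sigma)+\theta^{-1/2}\eta(M)\big).$$

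We need two lemmas, both of which are used again in Section 4. The first is the usual duality of optimal recovery (see [10]).

**Lemma 5.** For every unit vector $u\in F$, there is $\lambda\in H$ with $\|\lambda\|\le M$ and

$$|\langle u,h\rangle-\langle\lambda,Th\rangle|\le\eta(M)\qquad\text{for all }h\in K-K.$$

PROOF. The ball of radius $M$ is weakly compact and $K-K$ is convex. The minimax theorem gives

$$\min_{\|\lambda\|\le M}\ \sup_{h\in K-K}\big(\langle u,h\rangle-\langle\lambda,Th\rangle\big)=\sup_{h\in K-K}\big(\langle u,h\rangle-M\|Th\|\big)\le\eta(M).$$

It remains to note that $K-K$ is symmetric. ■

The second is a form of Kirszbraun's theorem in which each point has its own tolerance.

**Lemma 6.** Let $(x_i)_{i\in I}$ be any family in a Hilbert space $H$. Let $f_i\in F$ and $s_i\in[0,\infty)$ satisfy

$$\|f_i-f_j\|\le L\|x_i-x_j\|+s_i+s_j\qquad\text{for all }i,j\in I.$$

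For every $\kappa\in(0,1]$, there is a $\sqrt{1+\kappa}\,L$-Lipschitz map $R:H\to F$ with $\|R(x_i)-f_i\|\le2s_i/\sqrt\kappa$ for all $i$.

PROOF. Let $(b_i)$ be the canonical basis of $\ell^2(I)$, and put

$$p_i:=\big(\sqrt{1+\kappa}\,Lx_i,\ 2\kappa^{-1/2}s_ib_i\big)\in H\oplus\ell^2(I).$$

For $i\ne j$,

$$\|f_i-f_j\|^2\le(1+\kappa)L^2\|x_i-x_j\|^2+2(1+\kappa^{-1})(s_i^2+s_j^2)\le\|p_i-p_j\|^2.$$

By Theorem 12, the map $p_i\mapsto f_i$ has a $1$-Lipschitz extension $A$ to the whole space. Take $R(x):=A(\sqrt{1+\kappa}\,Lx,0)$. ■

PROOF OF THE THEOREM. Write $\rho=\rho(\sigma)$. We may suppose that $0<\rho<\infty$, that $\eta(M)<\infty$ and that $M>0$, since a constant reconstruction settles the other cases. By Lemma 3, $\eta(4\rho/\sigma)\le4\rho$. After decreasing $M$ if necessary, we may therefore suppose that $M\sigma\le4\rho$. Write $\eta=\eta(M)$.

Projection on the closure of $K$ increases neither the index nor the error, so we ignore the constraint on the values. In Steps 1 to 3, $H$ has finite dimension, and $\rho,\eta$ are used only as upper bounds.

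*Step 1: auxiliary observations.* For $A\ge1$ we have $\rho(A\sigma)\le A\rho(\sigma)$. Indeed, fix $f_0\in K$. If $x$ is an observation of $f$ at noise level $A\sigma$, then $Tf_0+(x-Tf_0)/A$ is an observation of $f_0+(f-f_0)/A\in K$ at level $\sigma$.

Let $\alpha:=\theta/12$ and $\tau:=\sigma/\alpha$. By the above, there is a reconstruction $S$ with error at most $3\rho/\alpha$ at noise level $\sqrt{\sigma^2+\tau^2}$. We choose it with countably many values, so that the following selections are measurable. For $y=(y_1,y_2)\in H^2$, let $u(y)$ be a unit vector such that

$$\langle u(y),S(y_2)-S(y_1)\rangle=\|S(y_2)-S(y_1)\|,$$

and let $\lambda(y)$ be the vector that Lemma 5 associates with $u(y)$.

Let $Q_x$ be the Gaussian law $N(x,\tau^2I)$. For $f\in K$ and $x\in H$, define

$$z(x,y):=(1+2\alpha^2)x-\alpha^2(y_1+y_2),\qquad V_f(x,y):=\langle\lambda(y),z(x,y)-Tf\rangle,$$

$$a_f(x):=\int\|S-f\|\,dQ_x,\qquad J_f(x):=\log\int\exp\Big(\frac{V_f(x,y)^2}{8M^2\sigma^2}\Big)\,d(Q_x\otimes Q_x)(y).$$

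Both $a_f$ and $J_f$ take values in $[0,\infty]$.

Suppose that $x=Tf+\sigma\xi$ and $y_i=x+\tau\xi_i$, with independent white noises. Then

$$z(x,y)-Tf=\sigma\xi-\alpha\sigma(\xi_1+\xi_2).$$

This vector is uncorrelated with $y_1$ and $y_2$, hence independent of $y$. This is the noise splitting device of Nemirovski [21]. Given $y$, the variable $V_f$ is therefore a centered Gaussian with variance at most $2M^2\sigma^2$. It follows that

$$E_f\,e^{J_f(x)}\le\sqrt2\qquad\text{and}\qquad E_f\,a_f(x)^2\le(3\rho/\alpha)^2. \tag{2}$$

*Step 2: a deterministic inequality.* Fix $f,f'\in K$ and $x,x'\in H$. For $y\in H^2$, let $D(y):=\|S(y_1)-f\|+\|S(y_2)-f'\|$. By the choice of $u(y)$ and $\lambda(y)$,

$$\|f'-f\|\le\langle u(y),f'-f\rangle+2D(y)\le\eta+2D(y)+\langle\lambda(y),Tf'-Tf\rangle.$$

Since $z(x',y)-z(x,y)=(1+2\alpha^2)(x'-x)$, this gives

$$\|f'-f\|\le\eta+2D(y)+(1+2\alpha^2)M\|x-x'\|+|V_f(x,y)|+|V_{f'}(x',y)|. \tag{3}$$

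We integrate (3) against $Q:=Q_x\otimes Q_{x'}$. The integral of $D$ is $a_f(x)+a_{f'}(x')$. The Kullback–Leibler divergence of $Q$ from $Q_x\otimes Q_x$ is $\|x-x'\|^2/(2\tau^2)$. The entropy inequality (13) thus yields

$$\int V_f(x,y)^2\,dQ(y)\le8M^2\sigma^2J_f(x)+4\alpha^2M^2\|x-x'\|^2.$$

The same bound holds with $f'$ and $x'$ in place of $f$ and $x$, by comparison with $Q_{x'}\otimes Q_{x'}$. Taking square roots, we obtain

$$\|f-f'\|\le(1+5\alpha)M\|x-x'\|+s_f(x)+s_{f'}(x'), \tag{4}$$

where

$$s_f(x):=\frac\eta2+2a_f(x)+M\sigma\sqrt{8J_f(x)}.$$

*Step 3: extension.* Apply Lemma 6, with $\kappa=\theta/2$, to the family of all pairs $(f,x)\in K\times H$ for which $s_f(x)$ is finite. The resulting map $R$ has Lipschitz constant at most $\sqrt{1+\theta/2}\,(1+5\alpha)M\le(1+\theta)M$. It satisfies $\|R(x)-f\|\le C\theta^{-1/2}s_f(x)$ for all $f$ and $x$. By (2) and $M\sigma\le4\rho$,

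$$\big(E_f\,s_f(x)^2\big)^{1/2}\le C(\eta+\rho/\theta).$$

This proves the theorem in finite dimension.

*Step 4: infinite dimension.* Let $(f_j)$ be dense in $K$. Let $K_j$ be the convex hull of $f_1,\dots,f_j$, and let $H_j$ be the span of $T(K_j)$. The orthogonal projection of $x$ on $H_j$ is defined by finitely many series. These converge on a Borel set of full measure that is invariant under translations by $H$.

This projection is sufficient for $K_j$, so the minimax error of the projected model is at most $\rho$. Steps 1 to 3 provide reconstructions $R_j$, taken constant off the convergence set. They have index at most $(1+\theta)M$ and satisfy the announced error bound on $K_j$.

The sequence $(R_j)$ is bounded in $L^2(P_{f_1};F)$. By Mazur's lemma, there are convex combinations $\tilde R_j$ of $R_j,R_{j+1},\dots$ that converge $P_{f_1}$-almost surely. They satisfy the same bounds as $R_j$.

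Let $\Omega$ be the set of $x$ such that $\tilde R_j(x+e)$ converges for every $e\in H$. Because the Lipschitz constants are bounded, it suffices to check this for $e$ in a countable dense set. Hence $\Omega$ is Borel, and by the Cameron–Martin theorem it has full measure under every $P_f$. It is also invariant under translations by $H$.

Let $R$ be the limit on $\Omega$ and a constant elsewhere. Then $\iota(R)\le(1+\theta)M$. Fatou's lemma gives the error bound at each $f_j$. Since $R$ has finite index, its error is continuous in $f$, and the bound extends to $K$. ■

### 3.2 One reconstruction for perturbations of all sizes

**Corollary 7.** Let $T$ be bounded, $K$ convex and $\rho(\sigma)<\infty$. There is a reconstruction $R$ such that $\operatorname{err}(R)\le C\rho(\sigma)$ and

$$\|R(x+e)-R(x)\|\le C\,\omega(\|e\|)\qquad\text{for all }x\text{ and all }e\in H.$$

If the data are further altered by a vector of norm at most $\delta$, which may depend on the noise, the error of $R$ is thus at most $C(\rho(\sigma)+\omega(\delta))$. This order is optimal for every $\delta$, since such an alteration can make $f$ and $f'$ indistinguishable when $\|Tf-Tf'\|\le\delta$.

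PROOF. We may suppose that $K$ is not a single point. Let $H$ first have finite dimension. For $j\ge0$, put $M_j:=\omega(2^j\sigma)/(2^j\sigma)$, and let $\varpi(\delta):=\min(\omega(\delta),M_0\delta)$. By Lemma 3, $\eta(M_j)\le\omega(2^j\sigma)$ and $M_j\sigma\le4\rho$.

Inequality (4) holds for each $M_j$, with $\theta=1$, the same $S$, and functions $J_f^{(j)}$. Given $x$ and $x'$, use the least $j$ such that $2^j\sigma\ge\|x-x'\|$. Then

$$M_j\|x-x'\|\le\omega(2^j\sigma)\le4\rho+2\varpi(\|x-x'\|),$$

$$M_j\sigma\sqrt{J_f^{(j)}}\le\omega(2^j\sigma)+4\rho\sqrt{(J_f^{(j)}-4^j)_+}.$$

Consequently $\|f-f'\|\le C\varpi(\|x-x'\|)+\tilde s_f(x)+\tilde s_{f'}(x')$, where

$$\tilde s_f:=C\Big(\rho+a_f+\rho\Big[\sum_{j\ge0}(J_f^{(j)}-4^j)_+\Big]^{1/2}\Big).$$

By (2), $E_f(J_f^{(j)}-4^j)_+\le\sqrt2\,e^{-4^j}$, so that $E_f\,\tilde s_f^2\le C\rho^2$.

Proposition 13 provides a map $\Psi$ into a Hilbert space such that $\|\Psi(x)-\Psi(x')\|$ is within a factor $2$ of $\varpi(\|x-x'\|)$. Apply Lemma 6 to the points $\Psi(x)$, and compose the resulting map with $\Psi$. Step 4 carries over unchanged, because the common modulus of continuity $C\varpi$ tends to zero at zero. ■

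## 4 The optimal tradeoff for a sample

### 4.1 Statement and reductions

**Theorem 8.** Assume (A1)–(A3), and let $n\ge2$ and $M\ge0$. There is an estimator $\tilde f$, with values in the closure of $K$, such that

$$\iota(\tilde f)\le CGM\qquad\text{and}\qquad\operatorname{err}(\tilde f)\le C\big(G\rho_n+\eta(M)\big).$$

Moreover, for any densities $g,g'\in L^2(1/w)$, its outputs $\tilde f_g$ and $\tilde f_{g'}$ on samples from $g$ and $g'$ can be coupled so that

$$\big(E\|\tilde f_g-\tilde f_{g'}\|^2\big)^{1/2}\le CGM\,\|g-g'\|_w. \tag{5}$$

Thus the whole law of the estimator is stable, although the lower bound of Proposition 2 requires only the stability of its mean.

As before, we may suppose that $0<\rho_n<\infty$, $\eta(M)<\infty$ and $M>0$, and we may ignore the constraint on the values. By Lemma 3, we may also suppose that

$$M\le8\sqrt n\,\rho_n. \tag{6}$$

Next we group the data. Let $\mathcal C$ be a finite partition of the sample space into cells of positive $w$-mass. For a density $g$, let $\bar g$ be the law of the cell of a point drawn from $g$. If the point is then redrawn from $w$ conditioned on its cell, it has density $\Pi g$, where $\Pi$ is the orthogonal projection of $H$ on the span of the functions $w\mathbb 1_c$, $c\in\mathcal C$.

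The set $T(K)$ is relatively compact in $L^1$: it inherits the $L^1$ modulus of continuity of $\gamma$, and it is tight by (A3). Since $\|g-g'\|_w^2\le G\|g-g'\|_1$ on $T(K)$, it is relatively compact in $H$ as well. Along a refining sequence of partitions that generates the Borel sets, $\Pi$ therefore tends to the identity uniformly on $T(K)$. We fix $\mathcal C$ so that

$$\|Tf-\Pi Tf\|_w\le\min\Big(\frac1{4n},\frac{\rho_n}M\Big)\qquad\text{for all }f\in K. \tag{7}$$

### 4.2 A stable summary of the sample

Replace each observation, independently and with probability $1/2$, by a draw from $w$. Give each of the $n$ resulting points an independent weight, uniform on $[0,1]$. Let $x_{c,j}$ be the $j$-th largest weight in cell $c$, or zero if there is none. We call

$$x=(x_{c,j})\in[0,1]^{\mathcal C\times\{1,\dots,n\}}$$

the *summary*. It has at most $n$ nonzero entries, and we measure it in the Euclidean norm. The weights allow points to enter and leave the sample continuously as the density varies.

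**Lemma 9.** For any densities $g,g'\in H$, the summaries $x,x'$ of samples from $g,g'$ can be coupled so that $E\|x-x'\|^2\le n\|g-g'\|_w^2$.

PROOF. We generate all samples from the same Poisson processes, as in Li and El Gamal [17]. For $s\in[0,1]$, let

$$P(s):=\tfrac12\big((1-s)\bar g+s\bar g'+\bar w\big).$$

For each cell $c$, let $\Gamma_{c,1}<\Gamma_{c,2}<\cdots$ be an independent Poisson process of rate one. The times $t_{c,j}(s):=\Gamma_{c,j}/P_c(s)$ together form a Poisson process of rate one, marked by independent cells of law $P(s)$. Let $\Theta(s)$ be its $(n+1)$-th time, and put

$$x_{c,j}(s):=\big(1-t_{c,j}(s)/\Theta(s)\big)_+.$$

Given $\Theta(s)$, the first $n$ times are the order statistics of $n$ uniform variables on $[0,\Theta(s)]$. Hence $x(0)$ and $x(1)$ have the laws of the two summaries.

Only the finitely many times with $j\le n+1$ matter, and $P_c(s)\ge\bar w_c/2>0$. So the path $s\mapsto x(s)$ is Lipschitz. Let $v_c:=\partial_s\log P_c(s)$, so that $\partial_s\log t_{c,j}=-v_c$. For fixed $s$ there are almost surely no ties. If $c_1,\dots,c_{n+1}$ denote the first $n+1$ marks, then

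$$\|\partial_sx(s)\|^2\le\sum_{i=1}^n(v_{c_i}-v_{c_{n+1}})^2.$$

Since $\sum_cP_c(s)v_c=0$, the right-hand side has expectation

$$2n\sum_cP_c(s)v_c^2\le n\sum_c\frac{(\bar g_c-\bar g'_c)^2}{\bar w_c}\le n\|g-g'\|_w^2.$$

Integrate over $s$ and apply the Cauchy–Schwarz inequality. ■

### 4.3 Estimation with high confidence

The next lemma shows that a high confidence level costs only an additive term. Let $q_0:=\int_0^1\sin^2u\,du$.

**Lemma 10.** Let $Z_1,\dots,Z_n$ be independent. Each is blank with probability $1-q_0$, and is otherwise the cell of a point with density $(Tf+w)/2$. For every $t\ge1$, there is a randomized estimator $S_t$ based on these variables such that, for all $f\in K$,

$$P_f(\|S_t-f\|>r_t)\le3e^{-t},\qquad r_t:=C\big(\rho_n+\eta(M)+GM\sqrt{t/n}\big).$$

PROOF. We always have $\|f-f_0\|\le\eta(M)+M\sqrt G$. If $Gt>n/200$, we can therefore take $S_t=f_0$. Suppose now that $Gt\le n/200$, and let $m:=\lfloor n/2\rfloor$.

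*Step 1: half a sample suffices.* We claim that any $\varphi\in K$ can be estimated within $96\rho_n$, with probability at least $1/2$, from $m$ cells of law $\overline{T\varphi}$.

Turn these cells into $m$ points of density $\Pi T\varphi$. Fill $n$ slots independently, each with the next unused point with probability $1/24$, and otherwise with a draw from $w$. By Markov's inequality, we run out of points with probability at most $1/8$. Up to this event, we have a sample of size $n$ from $\Pi T\varphi'$, where $\varphi':=(\varphi+23f_0)/24\in K$. By (7), its law is within $1/8$ in total variation of that of a sample from $T\varphi'$.

Apply a countably valued estimator of error at most $2\rho_n$. On a sample from $T\varphi'$, it misses $\varphi'$ by more than $4\rho_n$ with probability at most $1/4$. Inverting the affine map $\varphi\mapsto\varphi'$ proves the claim.

*Step 2: a short list of candidates.* Let $W$ be the following Markov kernel. It keeps a nonblank input with probability $1/2$, and in every other case it outputs a fresh cell of law $\bar w$. Applied to $Z_i$, it produces a cell of law

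$$P:=\overline{T\varphi},\qquad\text{where }\varphi:=pf+(1-p)f_0\text{ and }p:=q_0/4.$$

A *run* consists in applying $W$ to $Z_1,\dots,Z_m$, estimating $\varphi$ as in Step 1, and inverting $f\mapsto\varphi$. It *succeeds* if the result is within $r:=96\rho_n/p$ of $f$. Let $\chi:\mathcal C^m\to[0,1]$ be the probability of success given the outputs of $W$, so that $E\chi\ge1/2$. The probability of success given the $Z_i$ is $q:=(W^{\otimes m}\chi)(Z_1,\dots,Z_m)$.

Put $\beta:=1/(2G)$. By (A3), $W(z,\cdot)\ge\bar w/2\ge\beta P$ for every input $z$. So $W':=(W-\beta P)/(1-\beta)$ is a Markov kernel, and it also maps the law of $Z_i$ to $P$. The kernel $W^{\otimes m}$ amounts to $W'^{\otimes m}$ followed by the resampling operator $N_\beta$ of Theorem 14. By Jensen's inequality and that theorem, with $a:=\beta/2$,

$$E\,q^{-a}\le E\,(N_\beta\chi)^{-a}\le(E\chi^a)^{-1}\le2.$$

Make $L:=\lceil e^{4Gt}\rceil$ runs, independent given the $Z_i$, and call the results $\phi_1,\dots,\phi_L$. They all fail with probability

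$$E(1-q)^L\le E(qL)^{-a}\le2e^{-t}. \tag{8}$$

*Step 3: selection.* From $Z_{m+1},\dots,Z_n$ we obtain, through $W$, at least $n/2$ points of density $\Pi T\varphi\le Gw$. They are independent of the candidates. For each pair $(i,j)$, let $u_{ij}$ be a unit vector collinear with $\phi_i-\phi_j$, and let $\lambda_{ij}$ be given by Lemma 5.

Under $\Pi T\varphi$, the function $\lambda_{ij}/w$ has variance at most $GM^2$ and mean

$$\langle\lambda_{ij},w\rangle_w+p\,\langle\lambda_{ij},\Pi Tf-w\rangle_w.$$

The first term is known. By Lemma 5 and (7), the last inner product is within $\eta(M)+\rho_n$ of $\langle u_{ij},f-f_0\rangle$.

Estimate each mean by a median of means with failure probability $e^{-11Gt}$ (Section 7.2). This is allowed because $11Gt\le n/18$. Since $L^2\le e^{10Gt}$, we obtain numbers $b_{ij}$ such that, with probability at least $1-e^{-t}$,

$$\max_{i,j}|b_{ij}-\langle u_{ij},f\rangle|\le\Delta:=\eta(M)+\rho_n+CGM\sqrt{t/n}. \tag{9}$$

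We now use the minimum distance rule (see Devroye and Lugosi [9]). Let $S_t$ be a candidate $\phi_i$ that minimizes the score $\max_j|\langle u_{ij},\phi_i\rangle-b_{ij}|$. If (9) holds and run $k$ succeeds, then $\phi_k$ has score at most $r+\Delta$, and so does $\phi_i$. Hence

$$\|\phi_i-\phi_k\|=|\langle u_{ik},\phi_i-\phi_k\rangle|\le2r+2\Delta,$$

and $\|S_t-f\|\le3r+2\Delta$. Together with (8), this proves the lemma. ■

### 4.4 From confidence to stability

The last argument is related to randomized smoothing (Cohen et al. [7]), with random thinning in place of added noise.

PROOF OF THE THEOREM. Given a summary $x$, retain each index $(c,j)$ independently with probability $\sin^2x_{c,j}$. Let $Q_x$ be the law of the retained set. Since $\cos s\ge e^{-s^2}$ on $[-1,1]$, the Hellinger affinity of two such laws satisfies

$$\sum_B\sqrt{Q_x(B)Q_{x'}(B)}=\prod_{c,j}\cos(x_{c,j}-x'_{c,j})\ge e^{-\|x-x'\|^2}. \tag{10}$$

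Put the cells of the retained indices in distinct slots, chosen uniformly among $n$, and leave the other slots blank. If $x$ is the summary of a sample from $Tf$, the result has the law of $(Z_1,\dots,Z_n)$ in Lemma 10. Apply $S_t$ to it, and let $\pi_{f,t}(x)$ be the probability, given $x$, that $\|S_t-f\|>r_t$. Define

$$\ell_f(x):=\log\Big(1+\sum_{t=1}^\infty e^{t/2}\pi_{f,t}(x)\Big).$$

Lemma 10 gives $E_f\,e^{\ell_f(x)}\le6$.

Take $f,f'\in K$ and summaries $x,x'$ such that $\ell:=\ell_f(x)$ and $\ell':=\ell_{f'}(x')$ are finite. Suppose that $\|f-f'\|>2r_t$ for some integer $t\ge1$. Then every output of $S_t$ is farther than $r_t$ from $f$ or from $f'$. The affinity cannot decrease under a Markov kernel, so (10) and the Cauchy–Schwarz inequality give

$$e^{-\|x-x'\|^2}\le\sqrt{\pi_{f,t}(x)}+\sqrt{\pi_{f',t}(x')}\le2e^{(\ell+\ell')/2-t/4}.$$

This is false for $t=\lceil4\|x-x'\|^2+2\ell+2\ell'+3\rceil$. For that $t$ we thus have $\|f-f'\|\le2r_t$, which implies

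$$\|f-f'\|\le\frac{CGM}{\sqrt n}\|x-x'\|+s_f(x)+s_{f'}(x'), \tag{11}$$

where

$$s_f(x):=C\Big(\rho_n+\eta(M)+\frac{GM}{\sqrt n}\sqrt{1+\ell_f(x)}\Big).$$

Lemma 6, with $\kappa=1$, provides a $CGMn^{-1/2}$-Lipschitz map $R$ such that $\|R(x)-f\|\le2s_f(x)$. Let $\tilde f$ be the value of $R$ at the summary of the sample. The error bound follows from $E_f\,\ell_f\le\log6$ and (6). Lemma 9 gives (5), and (5) implies the bound on the index. ■

## 5 Comparisons

**Filters versus the optimal curve**

All filters can lie far above the optimal curve. Let $\gamma$ be uniform on $[-1/2,1/2]$. Let $K$ consist of the densities supported in $[0,1]$ with $\|f^{(s)}\|_{L^2(\mathbb R)}\le B$, for an integer $s\ge1$, and take $H=L^2(\mathbb R)$.

For $h\in K-K$, the derivative $(Th)'$ is the difference of two translates of $h$ with disjoint supports. Interpolating between $Th$ and $(Th)^{(s+1)}$ gives $\|h\|\le C_{s,B}\|Th\|^{s/(s+1)}$. Hence $\eta(M)=O(M^{-s})$.

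On the other hand, a filter with $\|\Phi\|_\infty\le M$ satisfies $|\Phi\hat\gamma|\le1/2$ on $[1,1+1/(2M)]$. Even on exact data, its $L^2(\mathbb R)$ error is at least of order $M^{-1/2}$ at every $f$ with $\hat f(1)\ne0$.

**Constrained least squares versus the optimal curve**

Theorem 4 has content even for denoising, where $T$ is the identity and $\eta(1)=0$. Least squares over a closed convex set is $1$-Lipschitz, but it can miss the minimax error by an unbounded factor (Chatterjee [5]). The minimax estimator of Neykov [22] is built from successive packings and comes with no continuity estimate. Theorem 4 gives, for every convex set, a $(1+\theta)$-Lipschitz estimator that is minimax within a factor $C\theta^{-3/2}$.

**Convex versus nonconvex classes**

Without convexity, a third obstruction appears. The example below has an informative but fragile feature, in the spirit of Tsipras et al. [24].

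**Proposition 11.** Consider deconvolution on the circle in white noise, where $\gamma$ has infinitely many nonzero Fourier coefficients. For every $N\ge2$, there are a finite set $K$ of densities and numbers $\sigma,M>0$ such that $\rho(\sigma)+\eta(M)\le C/N$, while every reconstruction of index at most $NM/4$ has error at least $1/32$.

PROOF. For $k\ge1$, let $e_k:=\sqrt2\cos(2\pi k\,\cdot)$ and $\mu_k:=|\hat\gamma(k)|$. Then $Te_k=\mu_k\psi_k$, where the $\psi_k$ are orthonormal and orthogonal to the constants, and $\mu_k\to0$.

Choose a set $D$ of $\lceil e^{N^4}\rceil$ frequencies with $\mu_k>0$. Then choose a frequency $l$ with $0<\mu_l\le N^{-2}\min_{k\in D}\mu_k$. Put $b:=1/4$, $\sigma:=b\mu_l/N$ and $M:=b/(N^2\sigma)$. Let $K$ consist of the constant $1$ and the densities

$$f_k:=1+be_l+\frac{N^2\sigma}{\mu_k}e_k,\qquad k\in D.$$

The last coefficient is at most $b/N$, and $Tf_k=1+N\sigma\psi_l+N^2\sigma\psi_k$.

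Since $M\|Tf_k-1\|\ge b$, we have $\eta(M)\le2b/N$. The reconstruction $1+be_l\mathbb 1\{\langle x,\psi_l\rangle>N\sigma/2\}$ has error at most $b/N+be^{-N^2/16}$. This proves the first assertion.

Now let $\iota(R)\le NM/4$. Removing $N\sigma\psi_l$ from the data moves $R$ by at most $b/4$. Let $P_0$ be the law of $1+\sigma\xi$, and let $P_1$ be the uniform mixture over $k\in D$ of the laws of $1+N^2\sigma\psi_k+\sigma\xi$. Then

$$E_{P_0}|\langle R,e_l\rangle|\le\operatorname{err}(R)\qquad\text{and}\qquad E_{P_1}|\langle R,e_l\rangle-b|\le\operatorname{err}(R)+b/4.$$

The $\chi^2$ divergence of $P_1$ from $P_0$ is $(e^{N^4}-1)/|D|\le1$, so the two laws are within $1/2$ in total variation. By (12), $2\operatorname{err}(R)+b/4\ge b/2$. ■

## 6 Conclusion and perspectives

For a convex class, the best possible plot of worst-case error against instability has a simple shape, up to the constants in Theorems 4 and 8. It follows the deterministic curve $\eta(M)$ until this reaches the minimax error, and it is flat from there on. The least instability of a rate-optimal method can therefore be found from the minimax rate and a two-point computation.

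Several questions remain open. Our reconstructions use a nearly minimax estimator and Kirszbraun's theorem, and we do not know when a convex variational method, such as constrained mollification, reaches the same curve. We have not determined the best dependence on $\theta$ and $G$. Finally, for samples on the real line, we have treated the weighted index under (A3), and we make no claim about the unweighted one.

## 7 Appendix: reminders

### 7.1 Hilbert space geometry

For the theorems of Kirszbraun and Schoenberg, see Benyamini and Lindenstrauss [2].

**Theorem 12 (Kirszbraun).** A Lipschitz map from any subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant.

**Proposition 13.** Let $\varpi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varpi(0+)=0$ and $\varpi(\delta)/\delta$ nonincreasing. There is a map $\Psi$ from $\mathbb R^d$ to a Hilbert space such that

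$$\tfrac12\varpi(\|x-x'\|)\le\|\Psi(x)-\Psi(x')\|\le2\varpi(\|x-x'\|).$$

PROOF. The function $s\mapsto\varpi(\sqrt s)^2$ is nondecreasing and its quotient by $s$ is nonincreasing. It is therefore within a factor $2$ of its least concave majorant, which has the form $bs+\int\min(s,a)\,d\mu(a)$ with $b\ge0$ and $\mu\ge0$. Replacing $\min(s,a)$ by $a(1-e^{-s/a})$ decreases this by a factor at most $2$. At $s=\|x-x'\|^2$, the result is a negative definite kernel that vanishes on the diagonal. By Schoenberg's theorem, it equals $\|\Psi(x)-\Psi(x')\|^2$ for some $\Psi$. ■

### 7.2 Probabilistic inequalities

Let $P,P'$ be probability measures at total variation distance $\mathrm{TV}$, and let $S$ be a statistic with values in a normed space. Integrating the triangle inequality against $\min(P,P')$ gives

$$E_P\|S-a\|+E_{P'}\|S-a'\|\ge(1-\mathrm{TV})\,\|a-a'\|. \tag{12}$$

For every measurable $\phi\ge0$, the Donsker–Varadhan inequality states that

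$$\int\phi\,dP\le\mathrm{KL}(P\,\|\,P')+\log\int e^\phi\,dP'. \tag{13}$$

Consider $N$ i.i.d. real variables of variance at most $v$, and let $1\le t\le N/9$. The median of the means of $\lceil8t\rceil$ blocks of equal size is within $C\sqrt{vt/N}$ of the expectation, with probability at least $1-e^{-t}$ (see Lugosi and Mendelson [18]).

**Theorem 14 (Mossel, Oleszkiewicz and Sen [20]).** Let $P$ be a probability measure on a finite set $\mathcal C$, and let $\beta\in(0,1)$. Let $N_\beta$ be the Markov operator on $\mathcal C^m$ that resamples each coordinate from $P$, independently and with probability $\beta$. If $q<p<1$ and $(1-q)/(1-p)\le1/(1-\beta)$, then

$$\|N_\beta\chi\|_{L^q(P^{\otimes m})}\ge\|\chi\|_{L^p(P^{\otimes m})}\qquad\text{for all }\chi\ge0.$$

We use the case $p=-q=a:=\beta/2$, which reads $E(N_\beta\chi)^{-a}\le(E\chi^a)^{-1}$.
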